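# Trajectory Algorithms and the Oracle Complexity of Smooth Partly Convex Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of a function that is convex with modulus $\sigma\in[0,1]$ in $n$ variables and depends on $d$ further variables ranging over a cube. Its derivatives of orders $2,\dots,r$, its gradient in the $d$ variables and its partial minimizers are bounded. The cost is the number of calls to an oracle of order $r-1$, with $r\ge3$ and $d$ fixed. For $n\ge 4dr\log\log(1/\varepsilon)$ we determine the deterministic and randomized complexity up to a power of $\log(1/\varepsilon)$. For $\sigma=0$ it is $\varepsilon^{-d/2}\min\{n,\varepsilon^{-2/(3r-2)}\}$, so the convex variables turn the classical exponent $d/r$ into $d/2$. For $\sigma\ge\varepsilon^{1-2/r}$ it is $\varepsilon^{-d/r}\sigma^{-d/2}$, and a trajectory algorithm attains it. For $\sigma=0$ and fixed $n$ we prove a lower bound whose exponent tends to $d/2$ geometrically in $n$. This exponent is exact for $n=1$, where it equals $(d+1-2/r)/r$.

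**Key words.** Global optimization, partly convex functions, trajectory algorithms, oracle complexity.

## 1. Introduction

This paper concerns the problem

$$F(y,z)\to\min,\qquad x=(y,z)\in X=\mathbb R^n\times Z,\quad Z=[0,1]^d, \tag{1}$$

in which $F$ is convex in $y$ only. Put

$$\varphi(z)=\min_yF(y,z),\qquad \Gamma=\{(y,z)\in X\mid F(y,z)=\varphi(z)\}.$$

Every solution of (1) lies on the *optimal trajectory* $\Gamma$. Sturua and Zavriev [1] proposed to search along it, carrying an approximate minimizer from node to node of a chain in $Z$. Their guarantee, for Lipschitz $F$, needs a mesh of order $\varepsilon^5$. Their experiments, all on smooth functions, succeed with far coarser meshes. Two questions arise:

(i) How many evaluations does a smooth problem (1) need?

(ii) When is it cheaper to follow $\Gamma$ than to solve the convex subproblems separately?

Fix integers $r\ge3$ and $d\ge1$. The letters $c,C$ denote positive constants depending only on $r$ and $d$. Norms are Euclidean norms or the corresponding operator norms.

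ASSUMPTION 1.1. *The objective belongs to $\mathcal F_n(\sigma,1)$ with $0\le\sigma\le1$. Here $\mathcal F_n(\sigma,\Lambda)$, $\Lambda\ge1$, is the class of $F\in C^r(X)$ such that*

$$\|\nabla_zF\|\le\Lambda,\qquad \|D^jF\|\le\Lambda\quad(2\le j\le r),\qquad \nabla^2_{yy}F\succeq\sigma I,$$

*and every $F(\cdot,z)$ has a minimizer of norm at most $\Lambda$.*

A call of the oracle at $p\in X$ returns the Taylor polynomial $T_p$ of $F$ of degree $r-1$. Computation between calls is free. We require the output to be a queried point, which costs at most one extra call.

DEFINITION 1.2. $N=N(\varepsilon,\sigma,n)$ is the least number of calls within which a randomized algorithm can find, for every $F\in\mathcal F_n(\sigma,1)$ and with probability at least $2/3$, a point with $F(x)\le\min F+\varepsilon$.

All our upper bounds are attained by deterministic algorithms. All our lower bounds hold even if the oracle returns the germ of $F$ at the queried point.

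Throughout, $0<\varepsilon\le\varepsilon_0(r,d)$ and

$$L=\log\frac1\varepsilon,\qquad q=1-\frac2r,\qquad \tau=\max\{\sigma,\varepsilon^q\},$$

$$M=\Big(\frac{\tau}{\max\{\sigma,\varepsilon\}}\Big)^{r/(3r-2)},\qquad B=\varepsilon^{-d/r}\,\tau^{-d/2}\min\{n,M\}.$$

THEOREM 1.3. (a) *For all $n\ge1$ and $\sigma\in[0,1]$ we have $N\le CLB$. If $n\ge4dr\log L$, then $N\ge L^{-C}B$.*

(b) *Let $\sigma\ge\varepsilon^q$. Then $N\le CB$ for all $n\ge1$, and $N\ge cB$ for $n\ge2d\sigma^{-1/2}$.*

The quantity $B$ has three regimes.

| Modulus of convexity | $B$ |
|---|---|
| $0\le\sigma\le\varepsilon$ | $\varepsilon^{-d/2}\min\{n,\ \varepsilon^{-2/(3r-2)}\}$ |
| $\varepsilon\le\sigma\le\varepsilon^q$ | $\varepsilon^{-d/2}\min\{n,\ (\varepsilon^q/\sigma)^{r/(3r-2)}\}$ |
| $\varepsilon^q\le\sigma\le1$ | $\varepsilon^{-d/r}\sigma^{-d/2}$ |

The next theorem treats small $n$. For $p\ge r$ put

$$\beta_n(p)=\frac1p\sum_{i=0}^{n-1}\Big(1-\frac2p\Big)^{\lfloor i/d\rfloor},\qquad\text{so that}\qquad \beta_{jd}(p)=\frac d2\Big(1-\Big(1-\frac2p\Big)^j\Big). \tag{2}$$

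THEOREM 1.4. *For all $n\ge1$ and $\sigma\in[0,1]$,*

$$N\ge c^{\,n}\,\varepsilon^{-d/r}\tau^{-\beta_n(r)}.$$

*For $n=1$ this is sharp up to a factor $L^{C\sqrt L}=\varepsilon^{-o(1)}$. In particular,*

$$N(\varepsilon,0,1)=\varepsilon^{-(d+1-2/r)/r+o(1)}.$$

Thus one convex variable, which by itself needs only bisection, costs as much as $1-2/r$ of a nonconvex one. For example, let $r=3$, $d=1$, $\sigma=0$. The exponent of $1/\varepsilon$ is $1/3$ for $n=0$ and $4/9$ for $n=1$. For fixed $n$ it lies between $\frac12(1-3^{-n-1})$ and $\frac12$. For unrestricted $n$ it is $11/14$.

The two pure cases of (1) are known. For $n=0$ the complexity has order $\varepsilon^{-d/r}$ (see [2, 3]). For $d=0$, $\sigma=0$ and large $n$ it has order $\varepsilon^{-2/(3r-2)}$ (see [4–7], and [8] for $\sigma>0$). For parametric problems, [9, 10] bound the number of convex subproblems along a path, and the mesh $\sqrt\varepsilon$ appears in [9]. Upper oracle bounds for second-order path following are given in [11], and [12] bounds the number of stored warm starts for a fixed gradient scheme. Those lower bounds concern particular schemes or representations of the path, whereas ours apply to all algorithms for (1).

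Section 2 measures the optimal trajectory. Section 3 gives the algorithms, and Section 4 the examples that prove the lower bounds. Two proofs are deferred to the Appendix.

## 2. The Optimal Trajectory of the Parametric Problem

In this section $F\in\mathcal F_n(\sigma,2)$ with $0<\sigma\le1$. Let $y(z)$ be the minimizer of $F(\cdot,z)$, and put

$$\xi(z)=3z-\nabla_zF(y(z),z),\qquad \|\xi(z)\|\le C.$$

We parametrize $\Gamma$ by $\xi$, following a device of Minty [13] and Dudley [14].

LEMMA 2.1. *For $z,z'\in Z$,*

$$\sigma\|y(z)-y(z')\|^2+\|z-z'\|^2\le\langle\xi(z)-\xi(z'),z-z'\rangle. \tag{3}$$

*The set $\Gamma$ is connected. For $h\le1$, any $h$-separated subset of $\Gamma$ has at most $C(h\sqrt\sigma)^{-d}$ points.*

*Proof.* Write $y=y(z)$, $y'=y(z')$. Strong convexity and Taylor's formula give

$$\varphi(z)+\tfrac\sigma2\|y-y'\|^2\le F(y',z)\le\varphi(z')+\langle\nabla_zF(y',z'),z-z'\rangle+\|z-z'\|^2.$$

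Adding the same inequality with $z,z'$ interchanged yields (3). Since $\xi$ is bounded, $y(\cdot)$ is continuous and $\Gamma$ is connected.

By (3), $\|z-z'\|\le\|\xi(z)-\xi(z')\|$, and therefore $\sqrt\sigma\,\|(y,z)-(y',z')\|\le\|\xi(z)-\xi(z')\|$. So $\xi$ takes an $h$-separated subset of $\Gamma$ to an $h\sqrt\sigma$-separated subset of a bounded ball in $\mathbb R^d$. □

We use two published methods for a convex function $f$ on $\mathbb R^n$.

* Suppose $\|D^rf\|\le2$ and the starting point is within a known distance $D$ of a minimizer. The methods of [6, 7] reach accuracy $\delta$ in $C(1+(D^r/\delta)^{2/(3r-2)})$ calls.
* Suppose $f$ has oscillation at most $C$ on a ball. The method of centres of gravity [2] minimizes it there to accuracy $\delta\le1$ in $Cn\log(2/\delta)$ calls.

LEMMA 2.2. *Let $z\in Z$, $\|y^0\|\le3$ and $0<R\le1$. A point $y$ with $\|\nabla_yF(y,z)\|\le\sigma R$ can be found within either of the budgets*

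$$Cn\log\frac2{\sigma R},\qquad C\Big[1+\Big(\frac{\|y^0-y(z)\|^{r-2}}{\sigma}\Big)^{2/(3r-2)}\Big]\log\frac2{\sigma R}.$$

*It satisfies $\|y-y(z)\|\le R$ and $F(y,z)\le\varphi(z)+\sigma R^2/2$.*

*Proof.* The last assertion follows from strong convexity. For the first budget, use centres of gravity on the ball of radius 2 with $\delta=\sigma^2R^2/4$.

For the second, suppose that $D\ge\|y^0-y(z)\|$ is known. Reaching accuracy $\sigma D^2/8$ halves the distance bound and costs $C(1+(D^{r-2}/\sigma)^{2/(3r-2)})$ calls. Repeat until the bound is at most $\sigma R/2$, when the gradient is at most $\sigma R$. As $D$ is unknown, run this procedure from $y^0$ with $D=2^i\sigma^{1/(r-2)}$, $i=0,1,\dots$, until the gradient test is passed. All guesses are at most 10, and the bounds on their costs form a geometric progression. □

## 3. The Global Optimization Algorithms

First let $\sigma\ge\varepsilon^q$. We cover $\Gamma$ by balls, as in multi-parameter continuation [15], and spend one call per ball.

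Put $h=\varepsilon^{1/r}/20$. Given a set $P$ of queried points, call $x\in X$ *certified* if

$$\|x-p\|\le h\quad\text{and}\quad\|\nabla_yT_p(x)\|\le h^{r-1}\quad\text{for some }p\in P.$$

The algorithm has three steps.

1. Use Lemma 2.2 to find $y^1$ with $\|y^1-y(0)\|\le h/10$. Query $(y^1,0)$ and let $P$ consist of this point.
2. While some certified point has distance at least $h/2$ from $P$, query it and add it to $P$.
3. Minimize $T_p(x)$ over $p\in P$, $x\in X$, $\|x-p\|\le h$, and return $x$.

THEOREM 3.1. *Under Assumption 1.1 with $\sigma\ge\varepsilon^q$, this algorithm returns an $\varepsilon$-optimal point after at most $C\varepsilon^{-d/r}\sigma^{-d/2}$ calls.*

*Proof.* Within distance $h$ of $p$ we have $|F-T_p|\le h^r$ and $\|\nabla F-\nabla T_p\|\le h^{r-1}$. Hence a certified point $(y,z)$ satisfies

$$\|y-y(z)\|\le2h^{r-1}/\sigma\le h/10.$$

The points of $P$ are thus $h/2$-separated and lie within $h/10$ of $\Gamma$. Lemma 2.1 gives $|P|\le C(h\sqrt\sigma)^{-d}$. Step 1 costs at most $CL\sigma^{-2/(3r-2)}$, which is within the same bound.

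Every point of $\Gamma$ within distance $h$ of $P$ is certified. So when Step 2 ends, the function $\operatorname{dist}(\cdot,P)$ takes no value in $[h/2,h]$ on $\Gamma$. It does take a value at most $h/10$. As $\Gamma$ is connected, all of $\Gamma$ lies within $h/2$ of $P$. The error in Step 3 is therefore at most $2h^r\le\varepsilon$. □

Now let $\sigma<\varepsilon^q$. If $\sigma<\varepsilon$, add $\varepsilon\|y\|^2/2$ to $F$ and replace $\sigma$ by $\varepsilon$. This raises the minimum by at most $\varepsilon/2$, keeps the partial minimizers in the unit ball, and does not change $B$. It remains to reach accuracy $\varepsilon/2$ for a function in $\mathcal F_n(\sigma,2)$ with $\varepsilon\le\sigma<\varepsilon^q$.

Here we use a chain, as in [1]. Put

$$\gamma=1/\lceil2\sqrt{d/\varepsilon}\,\rceil,\qquad R=\tfrac12\sqrt{\varepsilon/\sigma}.$$

Order the grid $Z\cap\gamma\mathbb Z^d$ so that consecutive nodes are neighbours and each grid line parallel to the first axis is traversed in one piece. At each node apply Lemma 2.2, starting from the previous result, or from $0$ at the first node. Use the first budget if $n\le M$ and the second otherwise. Return the best point found.

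THEOREM 3.2. *Under Assumption 1.1 with $\sigma<\varepsilon^q$, this algorithm returns an $\varepsilon$-optimal point after at most $CL\varepsilon^{-d/2}\min\{n,M\}$ calls.*

*Proof.* Let $(y^*,z^*)$ be optimal, and write $z^*$ as a convex combination of the vertices of its grid cell. The corresponding average of $F(y^*,\cdot)$ is at most $\min F+d\gamma^2$. So the error is at most $d\gamma^2+\sigma R^2/2<\varepsilon/2$.

There are at most $C\varepsilon^{-d/2}$ nodes, which settles the case $n\le M$. Otherwise let $\Delta y$ be the increment of $y(\cdot)$ over a step of the chain. Along one grid line (3) telescopes to $\sigma\sum\|\Delta y\|^2\le C\gamma$. A step between two lines also has $\sigma\|\Delta y\|^2\le C\gamma$. Hence the mean of $\|\Delta y\|^2$ over the chain is at most $C\gamma^2/\sigma\le CR^2$.

Each warm start is within $R+\|\Delta y\|$ of its target. By Lemma 2.2 and Jensen's inequality, the mean cost of a step is at most

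$$CL\big(1+(R^{r-2}/\sigma)^{2/(3r-2)}\big)\le CLM.$$

The first node costs at most $CL\varepsilon^{-1/2}$. □

These two theorems give the upper bounds of Theorem 1.3. For $n=1$ it is better to run bisection in $y$ for all $z$ at once and share the oracle answers.

THEOREM 3.3. *Under Assumption 1.1 with $n=1$, a deterministic algorithm finds an $\varepsilon$-optimal point within $L^{C\sqrt L}\varepsilon^{-d/r}\tau^{-1/r}$ calls.*

The algorithm and its analysis are given in the Appendix.

## 4. Worst-Case Examples

We shall use the following rescaling. Let $k\le n$, $F\in\mathcal F_k(\nu,\Lambda)$ and $\nu\ge\Lambda^{r+1}\sigma$. Then

$$\Lambda^{-r-1}F(\Lambda y,z)+\tfrac12\|\tilde y\|^2\in\mathcal F_n(\sigma,1),\qquad (y,\tilde y)\in\mathbb R^k\times\mathbb R^{n-k}. \tag{4}$$

Thus $N$ calls suffice for accuracy $\Lambda^{r+1}\varepsilon$ on $\mathcal F_k(\nu,\Lambda)$. For $k=0$ the condition on $\nu$ is not needed.

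Let $\theta$ be a smooth radial function with a fixed profile, such that $0\le\theta\le1$, $\theta(x)=1$ for $\|x\|\le1/2$, and $\theta(x)=0$ for $\|x\|\ge1$. A set of *$\rho$-sites* of a function $G\ge0$ is a set of zeros of $G$ with mutual distances at least $\rho/2$.

LEMMA 4.1. *Let $G\in\mathcal F_k(\mu,\Lambda)$ be nonnegative and have $K$ $\rho$-sites, where $k\le n$ and $\rho^{r-2}\le\mu\le1$. There is $E=C\Lambda^{r+1}\ge1$ such that $N\ge2K/3$ whenever $\rho^r\ge E\varepsilon$ and $\mu\ge E\sigma$. For $k=0$ the last condition may be omitted.*

*Proof.* For a site $a$ put

$$F_a(x)=G(x)-c\rho^r\theta(5(x-a)/\rho).$$

Choose $c$ so that the $j$th derivative of the subtracted term is at most $\rho^{r-j}/2$ for $1\le j\le r$. A partial minimizer of $F_a$ is either a partial minimizer of $G$ or lies within $\rho/5$ of $a$. Hence $F_a\in\mathcal F_k(\mu/2,2\Lambda)$.

We have $F_a(a)=-c\rho^r$, while $F_a=G\ge0$ outside the closed ball of radius $\rho/5$ about $a$. These balls are disjoint. Fix the random choices of an algorithm. It reaches an error below $c\rho^r$ on $F_a$ only if its run on $G$ visits the ball about $a$. With $T$ calls this happens for at most $T$ sites. Average over $a$ and apply (4). □

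We therefore need long optimal trajectories. In the first example each variable oscillates as a function of the preceding one. Nesterov's nonconvex Chebyshev–Rosenbrock function (see [16]) has such a valley. Here the weights and frequencies are chosen so that the function is convex in $y$ and has bounded derivatives.

EXAMPLE 4.2. *Let $p\ge r$, $k\ge0$, $0<\mu\le1$ and $0<\rho\le\mu^{1/p}$. There is $G\in\mathcal F_k(\mu,C^{k+1})$ with $\min_yG(y,z)=0$ for all $z$, having at least $\rho^{-d}\mu^{-\beta_k(p)}$ $\rho$-sites.*

*Proof.* First let $d=1$. Choose a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$ and $|\chi''|\le1/2$. Put

$$\psi(t,s)=4\big(t^2-2s\chi(t)+s^2\big),\qquad t\in\mathbb R,\ s\in[0,1].$$

Then $\psi_{tt}\ge4$ and $\psi(s,s)=\psi_t(s,s)=0$, so $\psi\ge2(t-s)^2$. Every partial derivative of $\psi$ of positive order, except $\psi_t$, is bounded. Consequently there is an absolute constant $A\ge1$ such that, for $\omega\ge1$, the second derivative of $\psi(t,\sin^2\pi\omega t')$ in the direction $(v,v')$ is at least

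$$2v^2-A\omega^2v'^2. \tag{5}$$

With $y_0=z$, define

$$\lambda_i=\mu^{(1-2/p)^{k-i}},\qquad \omega_i=\lceil\lambda_i^{-1/p}\rceil,\qquad \mu_i=(4A)^{k-i}\lambda_i,$$

$$G(y,z)=\sum_{i=1}^k\mu_i\,\psi\big(y_i,\ \sin^2\pi\omega_iy_{i-1}\big).$$

Since $\omega_i\le2\lambda_i^{-1/p}$ and $\lambda_i^{1-2/p}=\lambda_{i-1}$, we have $A\mu_i\omega_i^2\le\mu_{i-1}$. Summing (5) with $v_0=0$ gives

$$\nabla^2_{yy}G[v,v]\ge\sum_i\mu_iv_i^2\ge\mu\|v\|^2.$$

For the $i$th summand, the derivatives of orders $2,\dots,r$ and the derivative in $y_{i-1}$ are at most $C\mu_i\omega_i^r\le C(4A)^k$. The partial minimizers are given by $y_i=\sin^2\pi\omega_iy_{i-1}$. They lie in $[0,1]^k$, and $G$ vanishes there.

To choose the sites, take $y_k\in[0,1]\cap\rho\mathbb Z$ and work backwards. Each $y_i\in[0,1]$ has $\omega_i$ preimages $y_{i-1}\in[0,1]$ spaced $1/\omega_i$ apart. This gives at least

$$\rho^{-1}\omega_1\cdots\omega_k\ge\rho^{-1}\mu^{-\beta_k(p)}$$

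zeros. In the last coordinate in which two of them differ, the difference is at least $\rho$ or at least some $1/\omega_i\ge\mu^{1/p}/2\ge\rho/2$.

For general $d$, divide the $k$ variables as evenly as possible among the $d$ coordinates of $z$. Add the resulting $d$ functions and take the product of their sets of sites. □

With more variables the factor $C^{k+1}$ can be avoided.

EXAMPLE 4.3. *Let $\mu,\rho\in(0,1]$. For some $k\le2d\mu^{-1/2}$ there is a nonnegative $G\in\mathcal F_k(\mu,C)$ with at least $c\rho^{-d}\mu^{-d/2}$ $\rho$-sites.*

*Proof.* Again it suffices to treat $d=1$. Let $m=\lfloor\mu^{-1/2}\rfloor$, $y\in\mathbb C^m=\mathbb R^{2m}$, $y_0=m^{-1/2}$, and

$$H(y,z)=\sum_{j=1}^m|y_j-e^{\mathrm iz}y_{j-1}|^2.$$

The linear part of the residual is the identity minus a nilpotent contraction, so its inverse has norm at most $m$. Hence $H$ is $\mu$-strongly convex in $y$. It vanishes at the unit vector with coordinates $y_j(z)=m^{-1/2}e^{\mathrm ijz}$.

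Let $\phi$ be smooth and convex, with $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Put

$$H_1=10\|y\|^2-11,\qquad G=H+\phi(H_1-H)\ge0.$$

The Hessian of $G$ dominates a convex combination of those of $H$ and $H_1$. Since $0\le H\le(2\|y\|+1)^2$, we have $G=H$ for $\|y\|\le1$ and $G=H_1$ for $\|y\|\ge2$. For $\|y\|\le2$ the derivatives of $H$ are bounded independently of $m$. Thus $G\in\mathcal F_{2m}(\mu,C)$.

For $t=|z-z'|\le1$,

$$\|y(z)-y(z')\|^2=\frac4m\sum_{j=1}^m\sin^2\frac{jt}2.$$

If $mt\le\pi$, this is at least $(mt/3)^2$. Otherwise it is at least $2-2/(m\sin(t/2))>1/4$. So the points with $z\in Z\cap\frac{3\rho}{2m}\mathbb Z$ form a set of $\rho$-sites. □

COROLLARY 4.4. *For $0\le k\le n$,*

$$N\ge c^{k+1}\varepsilon^{-d/r}\tau^{-\beta_k(r)}. \tag{6}$$

*If $n\ge2d\tau^{-1/2}$, then $N\ge c\,\varepsilon^{-d/r}\tau^{-d/2}$.*

*Proof.* Lemma 4.1 with $k=0$, $G=0$, $\mu=1$ gives $N\ge c\varepsilon^{-d/r}$.

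Let $E$ be the constant of that lemma for the value of $\Lambda$ in Example 4.2 or 4.3, respectively. Put $\rho=(E\varepsilon)^{1/r}$ and $\mu=E\tau$. If $\mu>1$, then $\tau^{-1}<E$ and the bound just obtained suffices. Otherwise $\rho^r\le\rho^{r-2}\le\mu\le1$, and Lemma 4.1 applies to Example 4.2 with $p=r$, or to Example 4.3. □

This proves the lower bounds in Theorems 1.3(b) and 1.4. For Theorem 1.3(a) we attach an independent convex problem to every site. We need a smooth maximum that ignores small arguments exactly. Its construction is in the Appendix.

LEMMA 4.5. *For $J\ge2$ and $\eta>0$ there is a convex $S\in C^r(\mathbb R^J)$ such that:*

(i) *$\max_iv_i\le S(v)\le\max_iv_i+\eta$, and $\nabla S(v)$ is a probability vector;*

(ii) *$|D^jS(v)[e_1,\dots,e_j]|\le C(\eta^{-1}\log J)^{j-1}\prod_i\|e_i\|_\infty$ for $1\le j\le r$;*

(iii) *$S(v)$ can be computed after deleting any coordinates smaller than $\max_iv_i-\eta$.*

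The convex problem below uses hidden signs, as in [17]. Random offsets and known guard terms, which keep a smoothed maximum from revealing many signs at once, were used by Obozov and Gasnikov [18] for a single first-order problem. Here they must also prevent disclosure at the edge of a site, and the costs of different sites must add.

THEOREM 4.6. *If $n\ge4dr\log L$, then $N\ge L^{-C}B$.*

*Proof. Step 1: parameters.* Put $k=d\lceil\frac32r\log L\rceil\le n/2$. By (2),

$$\mu^{-\beta_k(p)}\ge e^{-d/2}\mu^{-d/2}\qquad(\varepsilon\le\mu\le1,\ r\le p\le3r). \tag{7}$$

Since $C^{k+1}$ is bounded by a power of $L$, (6) gives

$$N\ge L^{-C}\varepsilon^{-d/r}\tau^{-d/2}. \tag{8}$$

Let $\Lambda=L^{C_1}$, with $C_1$ to be fixed in Step 2, and put

$$\delta=5\Lambda^{r+1}\varepsilon,\qquad \bar\sigma=25\Lambda^{r+1}\max\{\sigma,\varepsilon\},\qquad m=\min\big\{n-k,\ \lfloor(\delta^q/\bar\sigma)^{r/(3r-2)}\rfloor\big\}.$$

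If $m=0$, then $M\le L^C$ and (8) suffices. So let $m\ge1$. Then $\delta\le\bar\sigma\le\delta^q\le1$ and $\sigma\le\varepsilon^q$. Moreover $L^{-C}\min\{n,M\}\le m\le1/\varepsilon$.

Put $\rho=(\delta m^{r-1})^{1/r}$ and $\mu=\delta/\rho^2$. The choice of $m$ gives

$$m\rho^2\le\delta/\bar\sigma\le1,\qquad \bar\sigma\le\mu\le1,\qquad \rho^{3r}\le\rho^{3r-2}=\delta(m\rho^2)^{r-1}\le\mu. \tag{9}$$

Take $G$ from Example 4.2 with $p=3r$, and denote its argument by $x'=(y',z)\in\mathbb R^k\times Z$. By (7) it has $K\ge c\delta^{-d/2}$ sites.

*Step 2: the functions.* For each site $a$ and each $i\le m$, choose independently and uniformly

$$s_i^a\in\{-1,1\},\qquad u_i^a\in\{4+j/(4m)\mid j=1,\dots,4m\}.$$

Independently choose a uniform site $b$. For $w\in\mathbb R^m$ consider the $3m+1$ terms

$$\pm\frac{w_i}\rho,\qquad 3-\theta\Big(\frac{10(x'-b)}\rho\Big),\qquad \frac{s_i^aw_i}\rho+u_i^a-6+6\,\theta\Big(\frac{5(x'-a)}\rho\Big),$$

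where $a$ is the site nearest to $x'$, with ties broken by a fixed rule. Call them the *guards*, the *floor* and the *private terms*. Let $\Psi(w,x')$ be their smooth maximum from Lemma 4.5 with $\eta=1/(8m)$. Put

$$F=C_2G(x')+\delta\,\Psi(w,x')+\frac{\bar\sigma}{50}\|w\|^2.$$

Let $F^0$ be the same function with the floor replaced by the constant 3. It does not depend on $b$.

If $\|x'-a\|\ge\rho/5$, each private term is at least 1 below some guard and can be deleted. Since the sites are $\rho/2$ apart, a change of the nearest site has no effect, and $F\in C^r$.

The $j$th derivative of each term is at most $C\rho^{-j}$. By Lemma 4.5(ii) and the chain rule,

$$\delta\|D^j\Psi\|\le C\delta(mL)^{j-1}\rho^{-j}\le CL^{r-1},\qquad1\le j\le r.$$

Each term is the sum of a linear function of $w$ and a function of $x'$. Convexity of $S$ and Lemma 4.5(i) therefore show that the second derivative of $\delta\Psi$ in a direction $(\dot y',\dot w)$ is at least $-C\mu\|\dot y'\|^2$. For a large constant $C_2\ge1$, the function $F$ is then $\bar\sigma/25$-strongly convex in $(y',w)$.

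All three summands of $F$ are nonnegative, and $F\le6\delta$ when $w=0$ and $G=0$. Hence the partial minimizers have norm at most $\sqrt k+C$.

None of these derivative and norm bounds depends on $C_1$. We can thus fix $C_1$ so that $F,F^0\in\mathcal F_{k+m}(\bar\sigma/25,\Lambda)$. By (4), some algorithm with $N$ calls minimizes these functions to accuracy $\delta/5$ with probability at least $2/3$.

*Step 3: what success requires.* At $x'=b$, $w=-\frac52\rho s^b$, all terms are at most $5/2$. By (9),

$$\min F\le\delta\big(\tfrac52+\tfrac18+\tfrac18\big)=\tfrac{11}4\delta.$$

Say that a query *opens* the site $a$ if $a$ is its nearest site and $s_i^aw_i<0$ for all $i$. If a query does not open $b$, then either $\|x'-b\|>\rho/10$ or some private term exceeds 4. In both cases $F=F^0\ge3\delta$ near the query.

So the algorithm succeeds only if its run on $F^0$ opens $b$. Let $O$ be the number of sites opened in that run. Since $b$ is independent of the run,

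$$\mathbb E\,O\ge2K/3. \tag{10}$$

*Step 4: the cost of opening sites.* Fix the random choices of the algorithm, and pad its run on $F^0$ to exactly $N$ queries. At a query with nearest site $a$, record:

* whether the query opens $a$;
* the least index $i$ of a largest private term, together with $(s_i^a,u_i^a)$;
* the list of pairs $(j,s_j^a)$ for which the $j$th private term is within $\eta$ of the largest and $(a,j)$ has not been listed before.

For a listed $j$, the record confines $u_j^a$ to an interval of length $\eta<1/(4m)$, and so determines it. By Lemma 4.5(iii), the records so far determine the germ of $F^0$ at the query, and hence the next query.

Consider a complete sequence of records whose lists have total length $\ell$. It determines $O$. It fixes $\ell$ pairs $(s_j^a,u_j^a)$ and at least $mO-\ell$ other signs. Its probability is therefore at most

$$(8m)^{-\ell}\,2^{-(mO-\ell)}=(4m)^{-\ell}\,2^{-mO}.$$

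At one query the first two items take at most $16m^2$ values, and there are at most $(2m)^t$ lists of length $t$. Summing over all sequences gives

$$\mathbb E\,2^{mO}\le\Big(16m^2\sum_{t\ge0}2^{-t}\Big)^N=(32m^2)^N.$$

By Jensen's inequality, $m\,\mathbb E\,O\le N\log_2(32m^2)$. Averaging over the algorithm's choices and using (10), we obtain

$$N\ge cKm/L\ge L^{-C}\varepsilon^{-d/2}\min\{n,M\}=L^{-C}B.\qquad\square$$

## 5. Conclusion

For $n\ge4dr\log L$, Theorem 1.3 answers both questions of Section 1 up to logarithmic factors.

* If $\sigma\le\varepsilon$, separate solutions on a grid of mesh of order $\sqrt\varepsilon$ already cost at most $CLB$, by Lemma 2.2. No algorithm gains a power of $\varepsilon$ over this, whatever the order of smoothness.
* If $\varepsilon<\sigma<\varepsilon^q$, a chain with warm starts is optimal. It lowers the bound on the cost per node from $\min\{n,\sigma^{-2/(3r-2)}\}$ to $\min\{n,M\}$.
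* If $\sigma\ge\varepsilon^q$, it is optimal to space the nodes along $\Gamma$ itself and make one call at each.

For fixed $n\ge2$ we have not found the exact exponent. When $\sigma=0$, our results place it between $d/r+q\beta_n(r)$ and $d/2$. All bounds count oracle calls only, and we make no claim about the arithmetic cost of the polynomial subproblems.

## 6. Appendix

*Proof of Lemma 4.5.* We use a construction of Luxemburg-norm type. Put $P=r+\lceil\log J\rceil$, and let $S(v)$ be the unique root $t$ of

$$\sum_{i=1}^Jx_i^P=1,\qquad x_i=\big(1+(v_i-t)/\eta\big)_+.$$

The root lies in $[\max v,\max v+\eta]$, which also gives (iii). The epigraph of $S$ is the convex set $\{\sum x_i^P\le1\}$. The implicit function theorem gives $S\in C^r$ and $\partial_iS=x_i^{P-1}/\sum_lx_l^{P-1}$. This proves (i).

At the root, $\sum x_i^{P-1}\ge1$. By Hölder's inequality, $\sum x_i^{P-j}\le J^{j/P}\le\exp(r)$ for $j\le r$. For $\|e\|_\infty\le1$, substitute $v+\lambda\eta e/P$ and $t+u\eta/P$ into the equation. At $\lambda=u=0$, all partial derivatives of its left side of order at most $r$ are bounded by $\exp(r)$, and the derivative in $u$ has modulus at least 1. So the first $r$ derivatives of the implicit function $u(\lambda)$ at 0 are bounded by $C$. Rescaling and polarization give (ii). □

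We turn to Theorem 3.3, so $n=1$ from now on. Following Yomdin's method [19], we replace functions by Taylor polynomials at each scale. We need the following consequence of the tube estimate in [20]:

(W) If a cube in $\mathbb R^d$ is divided into $R^d$ equal cubes, the zero set of a nonzero polynomial of degree less than $r$ meets at most $CR^{d-1}$ of them.

Put

$$R=2^{\lceil\sqrt L\rceil},\qquad \ell_k=R^{-k},\qquad C_0=2d^{r/2},\qquad m_0=\binom{d+r-1}d,\qquad A=4C_0(2m_0+1).$$

Let $\bar k$ be the least integer for which $h=\ell_{\bar k}$ satisfies

$$\big(60A+2(1+\sqrt d)^r\big)h^r\le\varepsilon. \tag{11}$$

Then $\bar k\le C\sqrt L$ and $h\ge c\varepsilon^{1/r}/R$. Take nested partitions of $Z$ into cubes of side $\ell_k$, and let $Q_k(z)$ be the cube containing $z$. For each $z$ fix a minimizer $y(z)\in[-1,1]$.

For a dyadic interval $I=[a,a+s)$, let $\hat I$ be its parent, and put

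$$\Delta_I^-(z)=F(a-s,z)-F(a,z),\qquad \Delta_I^+(z)=F(a+2s,z)-F(a+s,z),\qquad \kappa_I=\Delta_I^-+\Delta_I^+.$$

Then $2\sigma s^2\le\kappa_I\le2s^2$. If $y(z)\in I$, then $\Delta_I^\pm(z)\ge0$. On a cube of side $\ell$, each $\Delta_I^\pm$ is within $C_0\ell^r$ of a polynomial of degree less than $r$. Telescoping and monotonicity of slopes give, for dyadic subintervals,

$$\sum_{J\subset I,\ |J|=t|I|}\kappa_J\le2t\,\kappa_I. \tag{12}$$

Let $I_k(z)$ be the longest dyadic interval $I\ni y(z)$ with $h\le|I|\le1$ and $\kappa_I(z)\le A\ell_k^r$. If there is none, take the one of length $h$. Then $I_{k+1}(z)\subset I_k(z)$. A *cell of level $k$* is a pair of the form $(I_k(z),Q_k(z))$.

LEMMA 6.1. *There are at most $(CL)^{\bar k+1}R\,h^{-d}\min\{h^{-q},\sigma^{-1/r}\}$ cells of level $\bar k$.*

*Proof.* Fix a cell $(I,Q)$ of level $k<\bar k$, and let $W$ be the set of $z$ that produce it. Let $Q'\subset Q$ be a cube of level $k+1$ meeting $W$.

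*Step 1: the possible cubes.* Suppose $|I|<1$. On $W$ we have $\Delta^\pm_{\hat I}\ge0$ and $\kappa_{\hat I}>A\ell_k^r$. Let $P^\pm$ be the polynomials approximating $\Delta_{\hat I}^\pm$ on $Q$. Then

$$W\subset V=\{z\in Q\mid P^\pm\ge-C_0\ell_k^r,\ \ P^++P^-\ge(A-2C_0)\ell_k^r\}.$$

Call $(I,Q')$ *plain* if $|I|=1$ or $Q'\subset V$, and *cut* otherwise. By (W), each cell gives at most $CR^{d-1}$ cut pairs.

We claim that a given $Q'$ forms plain pairs with at most four intervals of each length. This is clear for length 1. Otherwise write $\hat I=[is,(i+1)s)$ and $\eta=2C_0\ell_k^r$. At the centre $z$ of $Q'$, the increments $g_i=F((i+1)s,z)-F(is,z)$ are nondecreasing in $i$. Since $z\in V$ and $A>8C_0$,

$$g_{i-1}\le\eta,\qquad g_{i+1}\ge-\eta,\qquad g_{i+1}-g_{i-1}>2\eta.$$

Thus $g_{i-1}<-\eta\le g_{i+1}$ or $g_{i-1}\le\eta<g_{i+1}$. Each alternative holds for at most two $i$, which proves the claim.

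*Step 2: the possible intervals.* Let $n_t$ be the number of distinct intervals $I_{k+1}(z)$ of length $t|I|$ with $z\in W'=W\cap Q'$. We claim that

$$n_t\le\min\{t^{-1},CtR^r\}\le CRt^{-q}. \tag{13}$$

The bound $t^{-1}$ is clear, and the last inequality is a weighted geometric mean. It remains to prove $n_t\le CtR^r$ when $t\le1/2$ and $n_t>0$. In that case $|I|>h$, so $\kappa_I\le A\ell_k^r$ on $W$.

There are at most $m_0$ points $z_i\in W'$ such that

$$\sup_{W'}|P|\le2\sum_i|P(z_i)|$$

for every polynomial $P$ of degree less than $r$. Indeed, take a basis of the restrictions of these polynomials to $W'$. Choose points at which the modulus of the interpolation determinant is at least half its supremum, and apply Cramer's rule.

If $J$ is the parent of an interval counted by $n_t$, then $\kappa_J>A\ell_{k+1}^r$ somewhere in $W'$. Approximating the nonnegative function $\kappa_J$ by a polynomial on $Q'$ gives

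$$A\ell_{k+1}^r<2\sum_i\kappa_J(z_i)+2C_0(2m_0+1)\ell_{k+1}^r.$$

Hence $\sum_i\kappa_J(z_i)\ge A\ell_{k+1}^r/4$. By (12), the sum of these quantities over all such $J$ is at most $4m_0tA\ell_k^r$. So $n_t\le32m_0tR^r$, which proves (13).

*Step 3: summation.* Let $U_k$ and $V_k$ be the sums of $|I|^q$ and of $|I|$ over the cells of level $k$. Let $s_k$ be the largest $|I|$ among these cells. There are at most $CL$ lengths, so Steps 1 and 2 yield

$$U_{k+1}\le CLR\,(R^{d-1}U_k+\ell_{k+1}^{-d}),\qquad V_{k+1}\le CL\,(R^{d-1}V_k+\ell_{k+1}^{-d}s_k).$$

If $|I|>h$, then $2\sigma|I|^r\le2\sigma|I|^2\le A\ell_k^r$. Hence $s_k\le C\ell_k\sigma^{-1/r}$ when $\sigma>0$.

Both sequences $\ell_k^dU_k$ and $\sigma^{1/r}\ell_k^{d-1}V_k$ therefore satisfy $x_{k+1}\le CL(x_k+R)$ and $x_0\le3$. At $k=\bar k$ they are at most $(CL)^{\bar k+1}R$. The number of cells is at most $\min\{h^{-q}U_{\bar k},\,h^{-1}V_{\bar k}\}$, and the lemma follows. □

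*Proof of Theorem 3.3.* Put $\zeta=2Ah^r$. Apart from the output, we query only points $(a,z_Q)$, where $a\in h\mathbb Z$ and $z_Q$ is the centre of a cube $Q$ of level $\bar k$. One such call gives $F(a,z)$ to within $\zeta$ for all $z\in Q$. Answers are stored and shared.

For every $z$ run the following bisection, beginning with $H=[-2,2]$ and mesh $w=1$. At each stage query the finite union of the points needed by all $z$.

1. Compute the approximate values at the nodes $H\cap w\mathbb Z$. Call a node *low* if its value is within $3\zeta$ of the least.
2. Stop if $w=h$, or if two low nodes are at least $2w$ apart.
3. Otherwise replace $H$ by the set of its points within distance $w$ of a low node, halve $w$, and repeat.

Finally minimize $T_p(x)$ over queried $p$ and $x\in X$ with $\|x-p\|\le(1+\sqrt d)h$, and return $x$.

*Accuracy.* At every stage $|H|\le6w$. The true value at a node that is not low exceeds the true value at the apparently best node by more than $\zeta$. By convexity, $y(z)$ stays in $H$.

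If the search stops with $w=h$, then $y(z)$ is within $h$ of a used node. Otherwise there is a node $b$ strictly between two low nodes. For one of them, say $a$, the node $b$ lies between $a$ and $y(z)$. Convexity gives

$$F(b,z)-\varphi(z)\le6\big(F(a,z)-F(b,z)\big)\le30\zeta.$$

Apply this to an optimal $z$. The output has error at most $30\zeta+2(1+\sqrt d)^rh^r$, which is at most $\varepsilon$ by (11).

*Number of calls.* If the search reaches a mesh $w<1$, some endpoint of $H$ has value greater than $\varphi(z)+\zeta$. Let $I\ni y(z)$ be dyadic with $|I|\ge8w$. By convexity one of $\Delta_I^\pm(z)$ exceeds $\zeta/2=Ah^r$, and the other is nonnegative. Therefore $|I_{\bar k}(z)|\le4w$. This also holds for $w=1$.

The nodes used at mesh $w$ lie within $6w$ of $I_{\bar k}(z)$. So a cell of level $\bar k$ accounts for at most 17 calls at each mesh, and at most $CL$ calls in all. Lemma 6.1, together with $\bar k\le C\sqrt L$ and $h\ge c\varepsilon^{1/r}/R$, gives the bound $L^{C\sqrt L}\varepsilon^{-d/r}\tau^{-1/r}$. □

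Since $\beta_1(r)=1/r$, this also completes the proof of Theorem 1.4.
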